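# Worst-Case Error Growth of Backward Sensor Selection in Stationary Correlated Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered sequential backward selection (CSBS) reduces $p$ candidate sensors to $q$ by repeatedly discarding the sensor whose loss raises the squared error least. When the sensors have uncorrelated noise and $q$ is much larger than the number of unknowns, the error is known to grow by a factor of at most about $p/q$. In this paper, the corresponding law is determined for every nondegenerate stationary noise field whose correlation vanishes at infinity, with noise independent between snapshots. The worst case is taken over candidate sites and observation matrices, as $q\to\infty$ with $p/q$ fixed and with a fixed but arbitrarily large number of unknowns. It equals $(p/q)^\gamma$, where $\gamma$ is given by semidefinite programs involving only the noise correlation. The exponent exceeds one unless the noise is white. For Gauss–Markov noise with coefficient $0<\varphi<1$, it is $(1+\varphi)^2/(1+\varphi^2)$, and explicit examples on a uniform array are given. For every nonwhite field of this kind with spectrum bounded above and away from zero, CSBS with the true noise covariance can be worse, by an unbounded factor, than CSBS with the correlation ignored.**

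***Index Terms*—Correlated noise, image formation, lower bounds, sensor configuration, sequential backward selection, subset selection.**

## I. Introduction

After discretization, many imaging systems with several sensors are described by

$$\mathbf y=\mathbf A\mathbf x+\mathbf w \tag{1}$$

where $\mathbf x\in\mathbb C^n$ is the image, $\mathbf w$ is noise, and each of $p$ candidate sensors contributes $d$ rows to $\mathbf A$. To choose $q$ of the sensors, Sharif and Kamalabadi [1] proposed clustered sequential backward selection (CSBS), which extends the row-by-row algorithm of [2]. They bounded the increase in the sum of squared errors (SSE) caused by one elimination. This paper asks how strong a guarantee of that kind can be.

If different sensors have uncorrelated noise, the SSE grows by a factor of at most $(p-n+1)/(q-n+1)$ for $q\ge n$. This is shown in [2]–[4] for $d=1$ and follows from the argument of Youssef [5] for all $d$. Faster algorithms reaching this factor for $d=1$ are given in [6]. Identical sensors observing one pixel show that growth like $p/q$ is unavoidable.

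The formulation of [1] allows any noise covariance, but its bound does not extend to correlated sensors. Take $n=d=1$, $\mathbf A=[1,-1]^T$, unit prior and noise variances, and noise correlation $0.9$. The rows of the whitened matrix satisfy condition (C.1) of [1], and [1, Theorem 1] then allows growth by $32/11$. In fact, removing either sensor raises the SSE from $1/21$ to $1/2$. The reason is that removing a sensor differs from removing a row of the whitened matrix.

Work on correlated noise has concentrated on relaxations and forward selection. In [7], both are developed and guarantees for the greedy method are left open. The objective can be neither submodular nor supermodular [8]. Greedy selection can fail when the covariance is chosen adversarially [9], [10], whereas forward regression has guarantees in terms of eigenvalues [11]. We know of no earlier sharp bound for backward selection in a prescribed correlated noise field.

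A covariance of condition number $\kappa$ changes the SSE of every configuration by at most a factor $\kappa$ relative to white noise. One might therefore expect the law $p/q$ to survive up to a constant. We show that, for CSBS, its exponent changes. For each nondegenerate stationary field with vanishing correlation at infinity, we define a number $\gamma$ and prove that the worst-case growth is $(p/q)^\gamma$ in the large-array limit made precise in Corollary 1. The upper bound adapts the averaging argument of [2] and [5]. The main contribution is the matching construction, in which the noise field is given and only the candidate sites and observation matrix are chosen.

Section II states the model, and Section III defines the exponent. Section IV proves the two bounds and compares CSBS with a design that ignores the correlation. Section V evaluates the exponent for two families of noise. Section VI summarizes the results and their limits.

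## II. Statistical Formulation

Sensors occupy distinct sites of an integer lattice or a Euclidean space. Each sensor records one value in each of $d$ snapshots, such as the look positions in [1, Sec. V-B]. The noise is zero-mean, independent of $\mathbf x$, and independent between snapshots. Within a snapshot, its covariance between sites $i$ and $i'$ is $\sigma_w^2R(i-i')$, with $R(0)=1$. Throughout, we assume the following.

(N.1) For each finite set of sites $\mathcal U$, the matrix $\mathbf R_{\mathcal U}=[R(i-i')]_{i,i'\in\mathcal U}$ is positive definite.

(N.2) $R(i)\to0$ as $|i|\to\infty$.

Let $\mathcal S$ be the set of $p$ candidate sites. For $\mathcal U\subseteq\mathcal S$, let $\mathbf A_{l,\mathcal U}$ contain the rows recorded by $\mathcal U$ in snapshot $l$. With prior covariance $\mathbf\Sigma_{\mathbf x}\succ0$, the information matrix and the error covariance of the linear minimum mean square error estimator are

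$$\mathbf M(\mathcal U)=\sum_{l=1}^d\mathbf A_{l,\mathcal U}^H\mathbf R_{\mathcal U}^{-1}\mathbf A_{l,\mathcal U},\qquad \mathbf\Sigma_{\mathbf e}(\mathcal U)=\left(\sigma_w^{-2}\mathbf M(\mathcal U)+\mathbf\Sigma_{\mathbf x}^{-1}\right)^{-1}. \tag{2}$$

The SSE is $E(\mathcal U)=\operatorname{tr}\mathbf\Sigma_{\mathbf e}(\mathcal U)$. Starting from $\Gamma_p=\mathcal S$, CSBS computes

$$\Gamma_{t-1}=\Gamma_t\setminus\{i^*\},\qquad i^*\in\arg\min_{i\in\Gamma_t}E(\Gamma_t\setminus\{i\}) \tag{3}$$

and returns $\Gamma_q$. All results hold for every way of breaking ties.

We use one standard block-inversion identity. If $\mathbf\Omega=\mathbf R_{\mathcal U}^{-1}$, then $\mathbf R_{\mathcal U\setminus\{i\}}^{-1}$, bordered by a zero row and column, equals

$$\mathbf\Omega-\frac{\mathbf\Omega\mathbf e_i\mathbf e_i^T\mathbf\Omega}{\Omega_{ii}} \tag{4}$$

where $\mathbf e_i$ is a coordinate vector. In particular, removing a sensor never increases $\mathbf M$.

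## III. Correlation Exponent

The number $1/\Omega_{ii}$ is the normalized variance of the noise at site $i$ that cannot be linearly predicted from the rest of $\mathcal U$. Define the *effective size* of $\mathcal U$ by

$$T(\mathcal U)=\max\left\{\sum_{i\in\mathcal U}\omega_i:\ \omega_i\ge0,\ \operatorname{diag}(\omega_i/\Omega_{ii})\preceq\mathbf R_{\mathcal U}\right\}. \tag{5}$$

This is a weighted minimum trace factor analysis problem [12], with weights $\Omega_{ii}$. The *correlation exponent* of the field is

$$\gamma=\sup_{\mathcal U}\frac{|\mathcal U|}{T(\mathcal U)} \tag{6}$$

where $\mathcal U$ ranges over nonempty finite sets of sites. The value $\gamma=\infty$ is allowed.

*Lemma 1:* The effective size satisfies

$$T(\mathcal U)=\min\left\{\operatorname{tr}(\mathbf R_{\mathcal U}\mathbf B):\ \mathbf B\succeq0,\ B_{ii}\ge\Omega_{ii}\text{ for all }i\right\}. \tag{7}$$

White noise has $\gamma=1$. In general, $\gamma\ge1+|R(i)|$ for every $i\ne0$.

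*Proof:* Program (7) is the Lagrange dual of (5), which is bounded and strictly feasible. Hence the values agree and the minimum is attained [13, Sec. 5.9]. For white noise, (5) gives $T(\mathcal U)=|\mathcal U|$.

For two sites with correlation $\varphi$, we have $\Omega_{ii}=1/(1-|\varphi|^2)$. The matrix $\mathbf R_{\mathcal U}$ has an eigenvector $\mathbf g$ with entries of modulus one and eigenvalue $1-|\varphi|$. Taking $\mathbf B=\mathbf g\mathbf g^H/(1-|\varphi|^2)$ gives $T(\mathcal U)\le2/(1+|\varphi|)$. ■

## IV. Performance of CSBS

### A. Upper Bound

Let $r=n-\operatorname{tr}\{\mathbf\Sigma_{\mathbf x}^{-1}\mathbf\Sigma_{\mathbf e}(\mathcal S)\}$, so that $0\le r<n$. This quantity also appears in [1], [2], and [5].

*Theorem 1 (Upper Bound for CSBS):* If $\gamma<\infty$ and $q>\gamma r$, then

$$\frac{E(\Gamma_q)}{E(\mathcal S)}\le\prod_{t=q+1}^p\left(1+\frac{\gamma}{t-\gamma r}\right)\le\left(\frac{p-\gamma r}{q-\gamma r}\right)^{\gamma}. \tag{8}$$

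*Proof:* Fix $\mathcal U=\Gamma_t$ with $t>q$, write $\mathbf\Sigma=\mathbf\Sigma_{\mathbf e}(\mathcal U)$, and let $\omega$ attain (5). Put

$$\mathbf Y_i=\sigma_w^{-2}\mathbf\Sigma^{1/2}\left[\mathbf M(\mathcal U)-\mathbf M(\mathcal U\setminus\{i\})\right]\mathbf\Sigma^{1/2}\succeq0.$$

Multiplying the constraint in (5) by $\mathbf\Omega$ on both sides and using (4) gives

$$\sum_i\omega_i\mathbf Y_i\preceq\mathbf I-\mathbf\Sigma^{1/2}\mathbf\Sigma_{\mathbf x}^{-1}\mathbf\Sigma^{1/2}.$$

Since $\mathbf\Sigma\succeq\mathbf\Sigma_{\mathbf e}(\mathcal S)$, it follows that

$$\sum_i\omega_i\operatorname{tr}\mathbf Y_i\le r,\qquad \sum_i\omega_i\operatorname{tr}(\mathbf\Sigma\mathbf Y_i)\le E(\mathcal U). \tag{9}$$

Removing $i$ raises the SSE by $\operatorname{tr}\{\mathbf\Sigma[(\mathbf I-\mathbf Y_i)^{-1}-\mathbf I]\}$. Let $\Delta\ge0$ be the smallest such increase. If $\operatorname{tr}\mathbf Y_i<1$, then $(\mathbf I-\mathbf Y_i)^{-1}-\mathbf I\preceq\mathbf Y_i/(1-\operatorname{tr}\mathbf Y_i)$, so

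$$\Delta(1-\operatorname{tr}\mathbf Y_i)\le\operatorname{tr}(\mathbf\Sigma\mathbf Y_i).$$

The same inequality is trivial if $\operatorname{tr}\mathbf Y_i\ge1$. Summing with weights $\omega_i$ and applying (9) gives $\Delta(T(\mathcal U)-r)\le E(\mathcal U)$. Since $T(\mathcal U)\ge t/\gamma$, the first inequality in (8) follows. For the second, use $\ln(1+\gamma/z)\le\gamma/z\le\gamma\ln(z/(z-1))$ with $z=t-\gamma r>1$. ■

### B. Lower Bound

To attain (8), the averaging argument must be nearly tight at every elimination. We arrange the sensors in cells that are removed one after another. Cells awaiting removal carry a signal obtained from (7), which makes their first sensor expensive to remove. In the cell being removed, that signal has no first-order effect, and a second signal makes the removal costs nearly equal. The next lemma supplies the transition between the two signals.

An *exponential sum* is a vector-valued function on $[0,\infty)$ whose components are finite linear combinations of complex exponentials.

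*Lemma 2:* Let $1<\alpha<\beta$ and $\delta>0$. There is an exponential sum $f=(f_1,f_2)$, with vector-valued parts $f_1,f_2$ and $\|f(u)\|=O(e^{-u/2})$, such that

$$\int_0^\infty f(u)^Hf(u+v)\,du=e^{-\alpha v/2}\quad(v\ge0), \tag{10}$$

$$f_1(0)=0,\qquad\|f_2(0)\|^2=\alpha, \tag{11}$$

$$\inf_{u\ge0}\left[\Pi(u)+\delta e^{-(\alpha-1)u}\right]>1 \tag{12}$$

where $\Pi(u)=e^u\left(\beta\|f_1(u)\|^2+\|f_2(u)\|^2\right)/\alpha$.

*Proof:* See Appendix A. ■

Fix $1<\alpha<\gamma$. The construction has three parts.

*1) The Cell:* Choose a set $\mathcal U_0$ of $k$ sites with $k/T(\mathcal U_0)>\alpha$, and then an integer $m$ with

$$\beta:=\frac{mk}{mT(\mathcal U_0)+2}>\alpha.$$

The noise is not white, so some pair of sites has correlation $\varphi$ with $0<|\varphi|<1$. A *cell* consists of $m$ translates of $\mathcal U_0$, whose sensors we call *ordinary*, and one translate of this pair. It has $K=mk+2$ sensors. For now, treat distinct translates as uncorrelated. Lemma 3 removes this idealization.

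Put $\chi=(1-|\varphi|)/(1+|\varphi|)$ and $\delta=(1-\chi)/K$. Take $f$ from Lemma 2, and write the infimum in (12) as $1+2b$, with $b>0$.

A matrix $\mathbf G$ whose rows are indexed by the cell defines a nondecreasing set function

$$Q_{\mathbf G}(\mathcal V)=\operatorname{tr}\left(\mathbf G_{\mathcal V}^H\mathbf R_{\mathcal V}^{-1}\mathbf G_{\mathcal V}\right) \tag{13}$$

on subsets $\mathcal V$ of the cell. Nonnegative combinations of such functions again have this form. We need three choices, each supported on one translate.

- If $\mathbf G\mathbf G^H$ is the correlation matrix of the translate, then $Q_{\mathbf G}$ counts the sensors present in it.
- On $\mathcal U_0$, take $\mathbf G=\mathbf R_{\mathcal U_0}\mathbf B^{1/2}$, with $\mathbf B$ optimal in (7). The full value is $T(\mathcal U_0)$. By (4), removing any first sensor $i$ lowers it by $B_{ii}/\Omega_{ii}\ge1$.
- On the pair, take $\mathbf G=\sqrt{(1+b)\chi}\,\mathbf g$, with $\mathbf g$ as in the proof of Lemma 1. The first removal lowers $Q_{\mathbf G}$ by $1+b$, and the second by $(1+b)\chi$.

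Let $W$ be the count of ordinary sensors plus the third function, and let $\nu\ge mk$ be its value on the full cell. To define $F$, add the second function on each of the $m$ translates to the count on the pair, and multiply the sum by $\nu/(mT(\mathcal U_0)+2)$. Both $F$ and $W$ equal $\nu$ on the full cell. Removing any sensor from a full cell lowers $F$ by at least $\beta$ and $W$ by at least $1$.

*2) Dependence on the Unknowns:* We use the shift realization of linear system theory [14]. Let $\mathcal H\subset L^2[0,\infty)$ be the span of the functions $f(\cdot+v)$, $v\ge0$. It has finite dimension $n_0$. Identify it with $\mathbb C^{n_0}$ through an orthonormal basis whose first element is $f$, which has norm one by (10). Bold letters denote coordinate vectors.

The shift $\mathbf Z_v:g\mapsto g(\cdot+v)$ is injective on exponential sums, so it is invertible on $\mathcal H$. Testing against the shifts of $f$ and using (10) gives

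$$\mathbf Z_v^H\mathbf f=e^{-\alpha v/2}\mathbf f. \tag{14}$$

For $0<s\le1$, define positive semidefinite matrices by

$$\mathbf g^H\mathbf\Phi(s)\mathbf g=\frac{\|g_1(-\ln s)\|^2}{s},\qquad \mathbf g^H\mathbf\Psi(s)\mathbf g=\frac{\|g_2(-\ln s)\|^2}{s}$$

for $g=(g_1,g_2)\in\mathcal H$. They are continuous in $s$, and they are bounded because every $g\in\mathcal H$ is $O(e^{-u/2})$. With $v=-\ln t$, a change of variables gives

$$\overline{\mathbf M}(t):=\int_0^t\left(\mathbf\Phi(s)+\mathbf\Psi(s)\right)ds=\mathbf Z_v^H\mathbf Z_v\succ0.$$

By (14),

$$\mathbf h_t:=\overline{\mathbf M}(t)^{-1}\mathbf f=t^{-\alpha/2}\mathbf Z_v^{-1}\mathbf f,\qquad \mathbf f^H\overline{\mathbf M}(t)^{-1}\mathbf f=t^{-\alpha}. \tag{15}$$

For $s\le t$, the function represented by $\mathbf h_t$ thus takes the value $t^{-\alpha/2}f(\ln(t/s))$ at $-\ln s$. Writing $\theta(t)=\alpha t^{-\alpha-1}$ and using (11), we obtain

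$$\mathbf h_t^H\mathbf\Phi(t)\mathbf h_t=0,\qquad \mathbf h_t^H\mathbf\Psi(t)\mathbf h_t=\theta(t), \tag{16}$$

$$\mathbf h_t^H\left(\beta\mathbf\Phi(s)+\mathbf\Psi(s)\right)\mathbf h_t=\theta(t)\,\Pi(\ln(t/s))\quad(s\le t). \tag{17}$$

*3) The Cost:* Take $P$ cells. For a set of sensors $\mathcal U$, let $\mathcal U_c$ be its part in cell $c$. The nonempty cell of largest index $c^*$ is the *top cell*. Define

$$\mathbf M_1(\mathcal U)=\frac1{\nu P}\sum_{c=1}^P\left[F(\mathcal U_c)\mathbf\Phi(c/P)+W(\mathcal U_c)\mathbf\Psi(c/P)\right],$$

$$N(\mathcal U)=\sum_{c<c^*}\mu_c|\mathcal U_c|,\qquad \mu_c=\frac{\alpha(c/P)^{\alpha-1}}{KP},$$

$$\widetilde E(\mathcal U)=\mathbf f^H\mathbf M_1(\mathcal U)^{-1}\mathbf f+\frac{1-\chi}{\nu N(\mathcal U)}. \tag{18}$$

The second term slightly raises the cost of removing any sensor below the top cell. In exchange, it raises the cost of removing the last sensor of the top cell. The correlated pair is included to absorb that increase.

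*Lemma 3:* Let $n=n_0+2$ and $d=3Kn$. For every $P$, there are $KP$ sites in the given noise field and an observation matrix with the following property. For every $\mathbf\Sigma_{\mathbf x}\succ0$ and all sufficiently small $\sigma_w$,

$$\left|\sigma_w^{-2}E(\mathcal U)-\widetilde E(\mathcal U)\right|\le P^{-2}$$

whenever $\mathbf M_1(\mathcal U)\succ0$ and $\mathcal U$ meets at least two cells.

*Proof:* See Appendix B. ■

*Theorem 2 (Lower Bound for CSBS):* Assume (N.1) and (N.2), and let $1<\alpha<\gamma$. There are $n$ and $d$, depending only on $R$ and $\alpha$, with the following property. Let $\rho>1$, and let $p,q\to\infty$ with $p/q\to\rho$. Then there are sets of $p$ candidate sites and observation matrices for which

$$\frac{E(\Gamma_q)}{E(\mathcal S)}=\rho^\alpha+o(1). \tag{19}$$

This holds for every prior covariance, provided that $\sigma_w$ is below a positive threshold depending on the instance and the prior.

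*Proof:* Take the instance of Lemma 3 with $P=\lceil p/K\rceil$. Call a set *regular* if all cells below the top cell are full and the top cell either contains its whole pair or consists of one sensor of the pair. Discard $KP-p$ sensors from cell $P$, ordinary ones first. This leaves a regular candidate set $\mathcal S$ of size $p$.

Let $\mathcal U$ be regular with $|\mathcal U|\ge q$, and put $t=c^*/P$. For large $P$, we have $t\ge1/(2\rho)$. All estimates below are uniform over these sets and over the sensor removed. Convergence of Riemann sums gives

$$\mathbf M_1(\mathcal U)=\overline{\mathbf M}(t)+o(1),\qquad N(\mathcal U)=t^\alpha+o(1). \tag{20}$$

Suppose that a sensor is removed from cell $c$, lowering $F$ and $W$ by $\Delta F$ and $\Delta W$. Put $s=c/P$. The matrix $\mathbf M_1$ changes by $O(1/P)$, and $\overline{\mathbf M}(t)$ is uniformly positive definite. Hence Lemma 3 applies before and after the removal, and the first term of (18) increases by

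$$\frac1{\nu P}\,\mathbf h_t^H\left[\Delta F\,\mathbf\Phi(s)+\Delta W\,\mathbf\Psi(s)\right]\mathbf h_t+o(1/P). \tag{21}$$

If $c<c^*$, then $N$ decreases by $\mu_c$, and the second term of (18) increases by

$$\frac{\theta(t)}{\nu P}\,\delta\,(s/t)^{\alpha-1}+o(1/P).$$

If $c=c^*$, then $N$ is unchanged unless the top cell becomes empty. In that case $N$ decreases by $K\mu_{c^*-1}$, and the second term increases by $(1-\chi)\theta(t)/(\nu P)+o(1/P)$.

Now combine these estimates with (16), (17), and (12). In units of $\sigma_w^2\theta(t)/(\nu P)$, and up to $o(1)$, the SSE increases as follows.

| Sensor removed | Increase |
|---|---|
| Ordinary sensor of the top cell | $1$ |
| First sensor of the pair in the top cell | $1+b$ |
| Last sensor of the top cell | $(1+b)\chi+1-\chi<1+b$ |
| Sensor of a lower cell, with $u=\ln(t/s)$ | at least $\Pi(u)+\delta e^{-(\alpha-1)u}\ge1+2b$ |

The constant $b$ does not depend on $P$. For large $P$, CSBS therefore removes the ordinary sensors of the top cell, then its pair, and only then begins the next cell. By induction, every set it visits is regular.

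For a regular set, (15) and (20) give

$$\sigma_w^{-2}E(\mathcal U)=\left(1+\frac{1-\chi}{\nu}\right)t^{-\alpha}+o(1).$$

Initially $t=1$, and at termination $t=\lceil q/K\rceil/P\to1/\rho$. This proves (19). ■

Let $\mathcal W_n(p,q)$ be the supremum of $E(\Gamma_q)/E(\mathcal S)$ for the given field and $n$ unknowns, taken over $d$, the candidate sites, $\mathbf A$, $\mathbf\Sigma_{\mathbf x}$, and $\sigma_w$.

*Corollary 1:* Under (N.1) and (N.2), for every $\rho>1$,

$$\sup_n\liminf_{q\to\infty}\mathcal W_n(\lfloor\rho q\rfloor,q)=\sup_n\limsup_{q\to\infty}\mathcal W_n(\lfloor\rho q\rfloor,q)=\rho^\gamma. \tag{22}$$

*Proof:* The upper bound follows from Theorem 1 and $r<n$. If $\gamma>1$, let $\alpha\uparrow\gamma$ in Theorem 2. If $\gamma=1$, the noise is white, and identical sensors observing one pixel give a ratio tending to $p/q$ as $\sigma_w\to0$. ■

Thus both the exponent and the leading constant in (8) are best possible, separately for each noise field.

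### C. Connections to Design Under White Noise

Suppose that the eigenvalues of every $\mathbf R_{\mathcal U}$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and put $\kappa=\lambda_+/\lambda_-$. Let $\Gamma_q^0$ be the output of CSBS when it is run as though the noise were white with variance $\lambda_+\sigma_w^2$. Its SSE is still evaluated under the true noise.

*Corollary 2:* For $q\ge n$,

$$E(\Gamma_q^0)\le\kappa\,\frac{p-n+1}{q-n+1}\,E(\mathcal S). \tag{23}$$

On the instances of Theorem 2, $E(\Gamma_q)/E(\Gamma_q^0)\ge\rho^{\alpha-1}/\kappa-o(1)$.

*Proof:* Let $E^0$ be the SSE in the white model. By (2), $E\le E^0\le\kappa E$ on every set. Apply the product bound in (8) to $E^0$, with $\gamma=1$ and $r<n$, to obtain (23). The second claim follows from (19). ■

For every nonwhite field of this kind, using the correct covariance can therefore make the selected array worse by an unbounded factor. This persists as $\sigma_w\to0$. The small-noise optimality of deterministic backward selection [15], discussed in [1, Sec. IV-C], consequently has no analog for CSBS in such a field, even up to a constant factor.

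## V. Examples of Noise Fields

In this section, the sites are the integers.

### A. Noise With a Bounded Spectrum

Let $R$ have a continuous positive spectral density $S_w$. Its arithmetic mean over a period is $R(0)=1$. Denote its harmonic mean by $H$ and its minimum by $\lambda_-$.

*Lemma 4:* The exponent satisfies $H/\lambda_-\le\gamma\le1/\lambda_-$.

*Proof:* Since $1/\Omega_{ii}\le1$ and $\mathbf R_{\mathcal U}\succeq\lambda_-\mathbf I$, the choice $\omega_i=\lambda_-$ is feasible in (5). This gives the upper bound.

For the lower bound, take $\mathcal U=\{1,\dots,k\}$. The inverse of a compression of a positive operator is at most the compression of its inverse. The inverse covariance operator on $\ell^2(\mathbb Z)$ has diagonal $1/H$, so $\Omega_{ii}\le1/H$. Let $S_w(\xi)=\lambda_-$ and $g_i=e^{\mathbf j\xi i}$, where $\mathbf j=\sqrt{-1}$. Then $\mathbf g\mathbf g^H/H$ is feasible in (7), and Fejér's theorem gives $\mathbf g^H\mathbf R_{\mathcal U}\mathbf g/k\to\lambda_-$. ■

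Among spectra with $\max S_w/\min S_w\le\kappa$, the supremum of $\gamma$ is therefore exactly $\kappa$. It is approached by spectra that are flat except for a narrow notch of depth $\kappa$. The condition number thus enters (23) as a factor, but can enter the error of the correctly specified algorithm as an exponent.

### B. Gauss–Markov Noise on a Uniform Array

For exponential correlation, a simpler construction works on consecutive sites and at finite sizes.

*Theorem 3:* Let $R(i)=\varphi^{|i|}$ with $0<\varphi<1$. Then

$$\gamma=\frac{(1+\varphi)^2}{1+\varphi^2}. \tag{24}$$

For all $p>q\ge2$ and $d=n\ge3$, there is a real observation matrix on $\mathcal S=\{1,\dots,p\}$ such that, for every prior and all sufficiently small $\sigma_w$,

$$\frac{E(\Gamma_q)}{E(\mathcal S)}\ge\left(\frac pq\right)^{\gamma-\frac{2\ln(p/q)}{n-2}-\frac2q}. \tag{25}$$

*Proof:* Here $H=(1-\varphi^2)/(1+\varphi^2)$ and $\lambda_-=(1-\varphi)/(1+\varphi)$, so Lemma 4 gives the lower bound in (24).

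For any $\mathcal U$, the matrix $\mathbf\Omega$ is tridiagonal. Let $\varphi_e\le\varphi$ range over the correlations of site $i$ with its at most two neighbors in $\mathcal U$. Then

$$\Omega_{ii}=1+\sum_e\frac{\varphi_e^2}{1-\varphi_e^2}\ge\sum_e\frac{1+\varphi_e^2}{2(1-\varphi_e^2)},\qquad \sum_{i'\ne i}|\Omega_{ii'}|=\sum_e\frac{\varphi_e}{1-\varphi_e^2}\le\frac{2\varphi}{1+\varphi^2}\,\Omega_{ii}.$$

Hence $\mathbf\Omega\preceq\frac{(1+\varphi)^2}{1+\varphi^2}\operatorname{diag}(\Omega_{ii})$. Inverting shows that $\omega_i=(1+\varphi^2)/(1+\varphi)^2$ is feasible in (5). This proves (24).

For (25), we work with the limit of $\sigma_w^{-2}E$ as $\sigma_w\to0$. This suffices because all comparisons below are strict. Let each pixel be observed in its own snapshot. For a pixel with gains $a_1,\dots,a_p$, put

$$z_1=a_1,\qquad z_i=\frac{a_i-\varphi a_{i-1}}{\sqrt{1-\varphi^2}}\quad(i\ge2).$$

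Its variance given sensors $1,\dots,t$ is $V(t)=1/\sum_{i\le t}z_i^2$. Thus any positive nonincreasing sequence $V$ can be realized, and we do so with $z_i$ of alternating sign.

Suppose that $V(i)=v/i$ for all $i\le t$. Removing sensor $t$ raises this variance by $v/(t(t-1))$. By (4), removing a sensor $1<i<t$ lowers the information by $(z_i-\varphi z_{i+1})^2/(1+\varphi^2)=\gamma/v$. It therefore raises the variance by more than $\gamma v/(t(t-1))$.

Put $t_l=\lceil q(p/q)^{1-l/(n-2)}\rceil$ for $0\le l\le n-2$. Pixel $0$ has $V_0(t)=v_0/t$, with $v_0=1$. Write $C_l=v_0+\dots+v_l$. For $1\le l\le n-2$ and a small $\varepsilon>0$, define recursively

$$g_l=\frac{(\gamma-1)C_{l-1}}{t_{l-1}^2},\qquad v_l=t_lg_l(t_{l-1}-t_l+\varepsilon),$$

$$V_l(t)=\begin{cases}v_l/t,&t\le t_l,\\ g_l\left(\max\{t_{l-1}-t,0\}+\varepsilon\right),&t\ge t_l.\end{cases}$$

The last pixel has gain $1/\varepsilon$ at sensor $1$ and zero elsewhere. Its variance is at most $\varepsilon^2$ while sensor $1$ is present and infinite otherwise, so sensor $1$ is never removed. Its $z_i$ vanish for $i\ge3$.

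If $\Gamma_t=\{1,\dots,t\}$ with $t_l<t\le t_{l-1}$, then removing sensor $t$ costs

$$\frac{C_{l-1}}{t(t-1)}+g_l<\frac{\gamma C_{l-1}}{t(t-1)}.$$

Removing an interior sensor costs more than the right-hand side through pixels $0,\dots,l-1$ alone. Hence $\Gamma_q=\{1,\dots,q\}$.

Let $\tau_l=\ln(t_{l-1}/t_l)$. As $\varepsilon\to0$, the ratio in (25) tends to

$$\frac pq\prod_{l=1}^{n-2}\left[1+(\gamma-1)\left(e^{-\tau_l}-e^{-2\tau_l}\right)\right].$$

For $\tau>0$, we have $\tau-\frac32\tau^2<e^{-\tau}-e^{-2\tau}\le\tau$. Since $\gamma<2$ and $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, each factor with $\tau_l>0$ has logarithm greater than $(\gamma-1)\tau_l-2\tau_l^2$. Finally, $\sum_l\tau_l=\ln(p/q)$ and $\tau_l\le\ln(p/q)/(n-2)+1/q$. This gives (25) for small $\varepsilon$. ■

By Theorems 1 and 3, the worst-case ratio on this array is $(1+o(1))(p/q)^\gamma$ whenever $n\ge3$, $\ln^2(p/q)=o(n)$, and $n=o(q)$. For example, $\varphi=1/2$ gives the exponent $9/5$.

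## VI. Summary and Conclusion

We have determined how far an SSE guarantee for CSBS, relative to the full array, can be strengthened in stationary noise satisfying (N.1) and (N.2). In the limit (22), the worst-case growth is exactly $(p/q)^\gamma$, with $\gamma$ given by (5) and (6). Linear growth characterizes white noise. When the spectrum is bounded above and away from zero, running CSBS under both the true model and a white model, and keeping the better array, restores the linear guarantee (23).

These are worst-case statements. The observation matrices are constructed for the purpose and are not claimed to arise from a tomographic or interferometric geometry. The general construction uses widely separated groups of sites and a number of unknowns that depends on $\alpha$. The exact growth for a prescribed small number of unknowns is not determined here.

## Appendix A

### Proof of Lemma 2

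*Proof:* Extend all functions by zero to $u<0$, and put $\Lambda_a(\xi)=a/(a^2/4+\xi^2)$. This is the Fourier transform of $e^{-a|v|/2}$, so (10) is equivalent to $\|\hat f(\xi)\|^2=\Lambda_\alpha(\xi)$.

We first find an exponential sum with this spectrum whose energy decays like $e^{-u}$. The function $\Lambda_\alpha$ is the convolution of $\Lambda_1$ with the probability density $\Lambda_{\alpha-1}/2\pi$. Take finitely many disjoint intervals $I_l$ of length $\varepsilon$, with midpoints $\xi_l$, and put

$$a_l=\frac{e^{-2\varepsilon}}{2\pi}\int_{I_l}\Lambda_{\alpha-1}(\xi)\,d\xi.$$

Since $\alpha<\beta$, we can choose $\varepsilon$ and the intervals so that $\sum_la_l>\alpha/\beta$. Since $|(\ln\Lambda_1)'|\le2$,

$$\Lambda_\alpha(\xi)-\sum_la_l\Lambda_1(\xi-\xi_l)\ge0\quad\text{for all real }\xi. \tag{26}$$

Let $D(z)=(z+\alpha/2)\prod_l(z+1/2-\mathbf j\xi_l)$. Multiplying the left side of (26) by $|D(\mathbf j\xi)|^2$ gives a nonnegative polynomial of degree at most $2\deg D-2$. It therefore equals $|D_0(\mathbf j\xi)|^2$ for a polynomial $D_0$ with $\deg D_0<\deg D$. By partial fractions, $D_0/D$ is the Laplace transform of a linear combination of $e^{-\alpha u/2}$ and the functions $e^{(-1/2+\mathbf j\xi_l)u}$.

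Let $g$ have this combination as one component and the functions $\sqrt{a_l}\,e^{(-1/2+\mathbf j\xi_l)u}$ as the others. Then $\|\hat g\|^2=\Lambda_\alpha$, and both $g$ and $g'$ are $O(e^{-u/2})$. Also, $\|g(0)\|^2=\lim_{\xi\to\infty}\xi^2\Lambda_\alpha(\xi)=\alpha$. Consequently, $\Pi_0(u)=e^u\|g(u)\|^2/\alpha$ is bounded and satisfies

$$\Pi_0(0)=1,\qquad \beta\,\Pi_0(u)\ge c_0:=\frac\beta\alpha\sum_la_l>1.$$

By continuity, there are $u_0>0$ and $c_1>1$ such that $\Pi_0(u)+\delta e^{-(\alpha-1)u}\ge c_1$ on $[0,u_0]$.

Next we split $g$ into low-pass and high-pass parts. For $\eta>\alpha$, put

$$g^\eta(u)=e^{-\eta u}g(0)+\int_0^ue^{-\eta(u-v)}g'(v)\,dv.$$

The exponential sums $g^\eta$ and $g-g^\eta$ have Fourier transforms $\hat g\,\mathbf j\xi/(\mathbf j\xi+\eta)$ and $\hat g\,\eta/(\mathbf j\xi+\eta)$. Their energy spectra therefore add to $\Lambda_\alpha$. Moreover,

$$\|g^\eta(u)-e^{-\eta u}g(u)\|\le\int_0^ue^{-\eta(u-v)}\|g'(v)\|\,dv=O\left(e^{-u/2}/\eta\right) \tag{27}$$

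uniformly in $u$ and $\eta$.

For a large integer $J$, let $\eta_l=J^{2l}$ and define

$$f_1=J^{-1/2}\left(g-g^{\eta_l}\right)_{l=1}^J,\qquad f_2=J^{-1/2}\left(g^{\eta_l}\right)_{l=1}^J.$$

The decay condition, (10), and (11) hold. By (27), uniformly in $u$,

$$\Pi(u)=\Pi_0(u)\,\frac1J\sum_{l=1}^J\left[\beta\left(1-e^{-\eta_lu}\right)^2+e^{-2\eta_lu}\right]+O(J^{-2}).$$

For each $u$, at most one index has $\eta_lu\in[1/J,J)$. Every other bracket is at least $\min\{e^{-2/J},(1-e^{-J})^2\}$. As $J\to\infty$, the average is thus at least $1-o(1)$ uniformly on $[0,\infty)$. It is also at least $\beta-o(1)$ uniformly on $[u_0,\infty)$. The infimum in (12) is therefore at least $\min\{c_0,c_1\}-o(1)$, which exceeds one for large $J$. ■

## Appendix B

### Proof of Lemma 3

*Proof:* First keep distinct translates uncorrelated. Consider a function $Q_{\mathbf G}$ of the form (13) and a positive semidefinite $n\times n$ matrix $\mathbf X=\sum_{l=1}^n\mathbf z_l\mathbf z_l^H$. Since (13) depends only on $\mathbf G\mathbf G^H$, we may take $\mathbf G$ to have $K$ columns. For each column $\mathbf g$ and each $l$, use one snapshot in which the rows of the cell form the matrix $\mathbf g\mathbf z_l^H$. Through these $Kn$ snapshots, a subset $\mathcal V$ of the cell supplies the information $Q_{\mathbf G}(\mathcal V)\mathbf X$.

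Information from uncorrelated cells adds, so all cells can share the same snapshots. Using $F$, $W$, and the counting function, $3Kn$ snapshots therefore realize the block diagonal information matrix $\mathbf M_1(\mathcal U)\oplus\mathbf M_2(\mathcal U)$, where

$$\mathbf M_2(\mathcal U)=\frac{\nu}{1-\chi}\sum_{c=1}^Pm_c\begin{bmatrix}1&L^c\\L^c&L^{2c}\end{bmatrix},\qquad m_c=\mu_c|\mathcal U_c|,\quad L>1.$$

This block is nonsingular when $\mathcal U$ meets two cells. As $L\to\infty$,

$$\frac{1-\chi}{\nu\,(\mathbf M_2^{-1})_{11}}=\sum_cm_c-\frac{\left(\sum_cm_cL^c\right)^2}{\sum_cm_cL^{2c}}\longrightarrow\sum_cm_c-m_{c^*}=N(\mathcal U).$$

Since $\mathbf f$ is the first coordinate vector, $(\mathbf M_1^{-1})_{11}+(\mathbf M_2^{-1})_{11}$ tends to $\widetilde E(\mathcal U)$.

Only finitely many sets $\mathcal U$ are involved, and their information matrices are nonsingular. We can thus make the following choices in order, each with error at most $P^{-2}/4$ on all of them.

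1) Fix $L$ large.
2) Multiply all columns of $\mathbf A$, except the first of each block, by a large constant. The corresponding diagonal entries of $\mathbf M^{-1}$ tend to zero, and the other two are unchanged.
3) Keeping $\mathbf A$ fixed, place the translates far apart in the true field. By stationarity and (N.2), the true correlation matrix tends to the idealized one.
4) Take $\sigma_w$ small. By (2), $\sigma_w^{-2}E(\mathcal U)=\operatorname{tr}(\mathbf M(\mathcal U)+\sigma_w^2\mathbf\Sigma_{\mathbf x}^{-1})^{-1}$ tends to $\operatorname{tr}\mathbf M(\mathcal U)^{-1}$. ■

## References

[1] B. Sharif and F. Kamalabadi, "Optimal sensor array configuration in remote image formation," *IEEE Trans. Image Process.*, vol. 17, no. 2, 2008.

[2] S. J. Reeves and Z. Zhe, "Sequential algorithms for observation selection," *IEEE Trans. Signal Process.*, vol. 47, no. 1, pp. 123–132, 1999.

[3] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, vol. 422, pp. 349–359, 2007.

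[4] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 4, pp. 1464–1499, 2013.

[5] P. Youssef, "Extracting a basis with fixed block inside a matrix," arXiv:1401.6434, 2014.

[6] I. Kozyrev and A. Osinsky, "Subset selection for matrices by volume sampling," arXiv:2610.08576, 2026.

[7] S. Liu, S. P. Chepuri, M. Fardad, E. Masazade, G. Leus, and P. K. Varshney, "Sensor selection for estimation with correlated measurement noise," arXiv:1508.03690, 2015.

[8] K. Yamada, Y. Saito, T. Nonomura, and K. Asai, "Greedy sensor selection for weighted linear least squares estimation under correlated noise," arXiv:2104.12951, 2021.

[9] T. M. Cover and J. M. Van Campenhout, "On the possible orderings in the measurement selection problem," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, pp. 657–661, 1977.

[10] M. Coutino, S. P. Chepuri, and G. Leus, "Near-optimal sparse sensing for Gaussian detection with correlated observations," arXiv:1710.09676, 2017.

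[11] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. Int. Conf. Machine Learning*, 2011.

[12] A. Shapiro, "Weighted minimum trace factor analysis," *Psychometrika*, vol. 47, pp. 243–264, 1982.

[13] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge, U.K.: Cambridge Univ. Press, 2004.

[14] P. A. Fuhrmann, *Linear Systems and Operators in Hilbert Space*. New York: McGraw-Hill, 1981.

[15] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem," *SIAM J. Matrix Anal. Appl.*, vol. 21, no. 3, pp. 797–808, 2000.
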